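\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\exx}{\mathbf{E}}
\newcommand{\prr}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\widehat{w}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\gbar}{\bar{\gamma}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\bin}{bin}
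\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Reusing data in gradient descent is nearly free\\ up to the edge of stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust gradient descent relies on the estimated gradient being close to the risk gradient at every iterate, although the iterates themselves depend on the data. The usual ways of ensuring this multiply the sample size by the dimension or by the number of steps $T$. We determine the dimension-free cost of this guarantee, up to logarithmic factors, for smooth losses whose gradients have variance at most $\sigma^{2}$ and may be heavy-tailed. For convex $\lambda$-smooth losses and any step size $\alpha \leq 2/\lambda$, we give a procedure that keeps all $T$ gradients $\eps$-accurate using $O(\sigma^{2}\eps^{-2}\log^{4}T)$ observations, with no more gradient evaluations than ordinary gradient descent. The threshold $2/\lambda$ is sharp. If a larger step or a lack of convexity lets one update expand distances by a factor $1+\gamma \leq 2$, the cost is $\sigma^{2}\eps^{-2}(1+\gamma T)$ up to logarithms. The lower bound holds for every procedure, even one with complete knowledge of the loss and unlimited computation.
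\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a learner who wishes to minimize a risk $R(w) = \exx\, l(w;z)$ over a closed convex set $\WW \subseteq \RR^{d}$, given independent observations $z_{1},\ldots,z_{n}$. The gradient $g = R'$ is unknown, so the learner forms estimates $\ghat_{t}$ and updates by
\begin{align}\label{eqn:update}
\what_{t+1} = \pi(\what_{t} - \alpha \ghat_{t}), \qquad t = 0,\ldots,T-1,
\end{align}
where $\pi$ is the projection onto $\WW$. We call the run \emph{$\eps$-accurate} if
\begin{align}\label{eqn:accurate}
\max_{0 \leq t < T} \|\ghat_{t} - g(\what_{t})\| \leq \eps.
\end{align}
This is the requirement on which Holland and Ikeda \cite[Eqn.~(7)]{holland2017} base robust gradient descent. It says much more than a bound on the final risk. An accurate run is gradient descent on the true risk with small errors, so every deterministic theorem about inexact gradient descent applies to it. Moreover, each $\ghat_{t}$ is a valid report on the current iterate, and can be used to certify progress or to decide when to stop.

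At a fixed point, about $\sigma^{2}/\eps^{2}$ observations suffice to estimate a gradient of variance $\sigma^{2}$. The difficulty is that $\what_{t}$ has been computed from the sample. One remedy is to control the error over a cover of $\WW$, which multiplies the sample size by $d$. Another is to use fresh data at each step, which multiplies it by $T$. In this paper we ask what (\ref{eqn:accurate}) really costs. The answer is governed by the Lipschitz constant $1+\gamma$ of a single update: up to logarithms, \emph{one batch of data can be made to last for $1/\gamma$ steps, and in the worst case no longer.} For convex losses and the usual step sizes we have $\gamma = 0$, and one batch lasts for the whole run.

\paragraph{Review of related work}

Robust gradient descent originates in \cite{holland2017,chen2017,prasad2018}. Holland and Ikeda \cite[Lem.~3]{holland2017} obtain (\ref{eqn:accurate}) by covering. With coordinate-wise variances at most $V$, their bound on $\eps^{2}$ contains a term $d^{2}V\log(n)/n$, compared with $dV/n$ at a fixed point. Covers are also used in \cite{chen2017,gao2025}, while \cite{prasad2018} splits the sample. Later work obtains better excess risk by giving up (\ref{eqn:accurate}), using aggregation of independent stochastic runs or clipped stochastic gradients \cite{holland2020,davis2021,das2024}; see \cite{zhang2026} for recent sharp rates. Recursive estimators such as that of \cite{fang2018} do maintain accuracy, at a cost growing polynomially with the distance travelled.

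Condition (\ref{eqn:accurate}) is also a problem of adaptive data analysis \cite{dwork2015a}. For bounded gradients, the general mechanisms of \cite{bassily2016} incur a factor of about $\sqrt{dT}$. Zrnic and Hardt \cite{zrnic2019} give better bounds for analysts with contractive dynamics, but these degrade as the contraction weakens. Lower bounds against malicious analysts come from fingerprinting \cite{hardt2014,steinke2015,lyu2024}.

Closest to our question is the work of Livni \cite{livni2022}, who asks for the sample complexity of (\ref{eqn:accurate}) for non-smooth Lipschitz convex losses. He proves a lower bound of order $\sqrt{T}/\eps^{2}$ for arbitrary analysts. For gradient descent he proves a weaker polynomial bound, assuming that the procedure generalizes post hoc and sees the losses only at its iterates. He points out that global access to the losses leaves the adversary no secret randomness apart from the distribution, and leaves that case open. Our lower bound allows global access, though it concerns a different class of losses.

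Our procedure borrows from recursive regularization, which finds a single point with small gradient by solving problems with increasingly strong anchors \cite{allenzhu2018,foster2019,chen2024}. Davis et al.~\cite{davis2021} combine such a sequence with median-type aggregation. The new step here is to regard the \emph{whole trajectory} as the solution of one non-expansive fixed point equation, whose residual is exactly the error in (\ref{eqn:accurate}), and to use trajectories as anchors.

\paragraph{Our contributions}

\begin{itemize}
\item A procedure achieving (\ref{eqn:accurate}) for smooth convex losses and $\alpha \leq 2/\lambda$, with an overhead that is polylogarithmic in $T$ (Theorem \ref{thm:upper}). There is no dependence on the dimension, the diameter, the size of the gradient or a condition number. To our knowledge this is the first such guarantee.
\item An extension in which only the risk, and not the individual losses, need be smooth and convex (Theorem \ref{thm:risk}).
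\item The dimension-free sample complexity of (\ref{eqn:accurate}), up to logarithms, for every step size and every degree of non-convexity (Theorem \ref{thm:main}). For example, at $\alpha = 2.01/\lambda$ no procedure improves on sample splitting by more than logarithmic factors, even for strongly convex losses.
\end{itemize}

\paragraph{Content overview}

Section \ref{sec:procedure} shows how plain reuse of data fails, and describes the procedure. Section \ref{sec:theory} outlines the argument and states the results. Section \ref{sec:conclusion} lists what remains open. The proofs are in appendix \ref{sec:appendix}.

\section{Tethered gradient descent}\label{sec:procedure}

\subsection{Why is robustness not enough?}

Smoothness, convexity and a small step size do not by themselves keep reused data informative. The following example is in the spirit of \cite{feldman2016,burla2026}. Write $\hub$ for the even function with $\hub(0)=0$ and $\hub'(s) = \min\{s,1\}$ for $s \geq 0$.

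\begin{ex}[Failure of plain reuse]\label{ex:fail}
Let $n \geq 2$ and let $z$ be uniform on $\{1,\ldots,n^{2}\}$. Give $w$ one coordinate for each element $i$ of this set, and one for each $n$-element subset $A$. With $e_{i}$ and $e_{A}$ the coordinate vectors, put $u_{A} = n^{-1/2}\sum_{i \in A}e_{i}$, and let $P$ be the convex hull of the points $u_{A}+e_{A}$. The loss
\begin{align*}
l(w;i) = -w_{i} + \tfrac{1}{2}\dist(w,P)^{2} + \hub\big(\|(w_{A})_{A \not\ni i}\|\big)
\end{align*}
is convex and $2$-smooth, with gradient variance at most $2$.

With probability at least $1/2$ the sample is a set $I$ of $n$ distinct elements. Write $w = p+q$, with $p$ the projection of $w$ onto $P$. Since $\langle u_{I},u_{A} \rangle \leq 1-1/n$ for $A \neq I$, completing the square in $q$ shows that the empirical risk is minimized at $w^{\circ} = (1+n^{-1/2})u_{I}+e_{I}$, and exceeds its minimum at $w$ by at least $(1-p_{I})n^{-3/2} + q_{I}^{2}/2$. Gradient descent on the empirical risk, started at $0$ with $\alpha = 1/2$, has excess empirical risk at most $\|w^{\circ}\|^{2}/t \leq 5/t$, and its iterates have norm at most $2\|w^{\circ}\| \leq 5$. So $w_{I} \geq 1/2$ once $t \geq 160\,n^{3/2}$.

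At such a point, the derivative of the last term of the loss in coordinate $I$ is zero for every observed $i$, and at least $1/10$ for every other $i$. The empirical gradient is therefore wrong by at least $1/20$, however large $n$ is.
\end{ex}

Here all $n$ observed gradients agree in the offending coordinate, so there is no outlier for a robust estimator to discount. The trouble lies in where the iterate has gone. Condition (\ref{eqn:accurate}) leaves us free to move the iterate by $\alpha\eps$ at each step, and we shall use that freedom to keep it away from such points.

\subsection{Outline of proposed procedure}

For a block $B$ of observations, define the ideal and empirical update maps
\begin{align*}
F(y) = \pi(y) - \alpha\, g(\pi(y)), \qquad F_{B}(y) = \pi(y) - \frac{\alpha}{|B|}\sum_{i \in B} l'(\pi(y);z_{i}).
\end{align*}
Any sequence $y_{0} = \what_{0}, y_{1},\ldots,y_{T}$ defines a run of (\ref{eqn:update}) through $\what_{t} = \pi(y_{t})$ and $\ghat_{t} = (\what_{t}-y_{t+1})/\alpha$, and then
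\begin{align}\label{eqn:residual}
\alpha\big(\ghat_{t} - g(\what_{t})\big) = F(y_{t}) - y_{t+1}.
\end{align}
Our task is thus to find a sequence which nearly obeys the unknown map $F$ at every step.

We run $K$ levels of descent side by side, on disjoint data. Level $0$ is ordinary gradient descent. Level $j \geq 1$ is pulled toward level $j-1$ with strength $\theta_{j}$, and this strength doubles from one level to the next. To cope with heavy tails, each level consists of $k$ independent copies, summarized by their coordinate-wise median. The data are replaced every $T_{0}$ steps; in the convex case with $\alpha \leq 2/\lambda$ we take $T_{0}=T$, so they are never replaced. Given $T_{0}$ and a confidence parameter $\delta \in (0,1)$, set
\begin{align}\label{eqn:params}
K = \max\{1,\lceil \log_{2}T_{0} \rceil\}, \qquad k = \lceil 15\log(KT/\delta) \rceil, \qquad \theta_{0} = 0, \quad \theta_{j} = 2^{j-K} \ \ (1 \leq j \leq K).
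\end{align}

\begin{algorithm}
\caption{Tethered gradient descent}\label{algo:tgd}
\begin{algorithmic}
\State \textbf{inputs:} $y_{0} = \what_{0}$, step size $\alpha$, horizon $T$, epoch length $T_{0}$, block size $m$, confidence $\delta$
\For{$t = 0,1,\ldots,T-1$}
  \If{$T_{0}$ divides $t$} \Comment{\textit{Start an epoch.}}
    \State take unused blocks $B_{j,b}$ of size $m$, and set $x^{j,b} \gets y_{t}$, for $0 \leq j < K$, $1 \leq b \leq k$
  \EndIf
  \For{$j = 0,1,\ldots,K-1$}
    \State $x^{j,b} \gets (1-\theta_{j})F_{B_{j,b}}(x^{j,b}) + \theta_{j}c^{j-1}$ for each $b$ \Comment{\textit{No anchor when $j=0$.}}
    \State $c^{j} \gets \med\{x^{j,1},\ldots,x^{j,k}\}$ \Comment{\textit{Coordinate-wise median.}}
  \EndFor
  \State $y_{t+1} \gets c^{K-1}$, \quad $\ghat_{t} \gets (\what_{t}-y_{t+1})/\alpha$, \quad $\what_{t+1} \gets \pi(y_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

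Algorithm \ref{algo:tgd} uses $n = \lceil T/T_{0} \rceil Kkm$ observations. It needs neither the variance nor an estimate of it.

\section{Theoretical analysis}\label{sec:theory}

\paragraph{Notation}

The data distribution is $\mu$, the norm $\|\cdot\|$ is Euclidean, and $[N] = \{1,\ldots,N\}$. A real function $f$ on $\RR^{d}$ has \emph{curvature in $[a,b]$} if $f - a\|\cdot\|^{2}/2$ and $b\|\cdot\|^{2}/2 - f$ are both convex. Thus ``convex and $\lambda$-smooth'' means curvature in $[0,\lambda]$. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Sketch of the general argument}

Consider one epoch, started at a fixed point $y$, and suppose that $F$ is $L$-Lipschitz with $L \geq 1$. A \emph{path} is a sequence $x = (x_{1},\ldots,x_{T_{0}})$, with the convention $x_{0} = y$. Define
\begin{align*}
\|x\|_{\ast} = \max_{1 \leq t \leq T_{0}} L^{1-t}\|x_{t}\|, \qquad (\FF x)_{t} = F(x_{t-1}), \qquad \dfc(x) = \|x - \FF x\|_{\ast}.
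\end{align*}
The map $\FF$ is non-expansive for $\|\cdot\|_{\ast}$. By (\ref{eqn:residual}), we want a path whose \emph{defect} $\dfc(x)$ is of order $\alpha\eps$. The ideal path has no defect, but from a block of $m$ observations we can locate it only to within about $T_{0}\alpha\sigma/\sqrt{m}$, which is too coarse by a factor of $T_{0}$.

For a path $c$ and $\theta \in [0,1]$, define the \emph{tethered path} $p = J_{\theta}c$ by the recursion
\begin{align}\label{eqn:tether}
p_{t} = (1-\theta)F(p_{t-1}) + \theta c_{t}.
\end{align}
This is the ideal path when $\theta=0$, and it is $c$ when $\theta=1$. The argument rests on two facts. The first is that an error in the anchor affects the defect only in proportion to $\theta$.

\begin{lem}[Defect of a tethered path]\label{lem:tether}
For all paths $c,q$ and all $\theta \in (0,1]$,
\begin{align*}
\dfc(J_{\theta}c) \leq \dfc(q) + 2\theta\|c-q\|_{\ast}.
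\end{align*}
\end{lem}

\noindent The second is that a tethered path forgets its past after about $1/\theta$ steps, so it can be located with an error proportional to $1/\theta$.

\begin{lem}[Locating a tethered path]\label{lem:locate}
Fix $c$ and $\theta \in [0,1)$, and let $p = J_{\theta}c$. Let $x^{1},\ldots,x^{k}$ solve (\ref{eqn:tether}) with $F$ replaced by $F_{B_{1}},\ldots,F_{B_{k}}$, for disjoint blocks of size $m$. Suppose these maps are $L$-Lipschitz, and that the loss gradient has mean $g$ and variance at most $\sigma^{2}$ on $\WW$. Then for each $t \leq T_{0}$, with probability at least $1-e^{-k/15}$,
\begin{align*}
L^{1-t}\big\|\med\{x^{1}_{t},\ldots,x^{k}_{t}\} - p_{t}\big\| \leq \frac{8\alpha\sigma}{\sqrt{m}}\min\{T_{0},1/\theta\}.
\end{align*}
\end{lem}

The factors $\theta$ and $1/\theta$ cancel. Each time we estimate a tethered path and tie a new path to the estimate twice as tightly, the defect grows by only $O(\alpha\sigma/\sqrt{m})$. After $K$ levels we reach $\theta=1$, where the tethered path is the anchor itself and is known exactly.

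\subsection{Conditions and results}

We work under the following conditions, in which $\lambda > 0$ and $0 \leq \nu \leq \lambda$.
\begin{enumerate}
\item[A1.] $\WW \subseteq \RR^{d}$ is closed and convex, possibly unbounded, and $\what_{0} \in \WW$.
\item[A2.] For every $z$, the loss $l(\cdot;z)$ has curvature in $[-\nu,\lambda]$ on $\RR^{d}$.
\item[A3.] For every $w \in \WW$, we have $\exx\, l'(w;z) = g(w)$ and $\exx\|l'(w;z)-g(w)\|^{2} \leq \sigma^{2}$.
\end{enumerate}
A bound $V$ on each coordinate's variance, as in \cite{holland2017}, gives A3 with $\sigma^{2} = dV$. For a step size $\alpha>0$, define the \emph{expansion rate} $\gamma$ and the epoch length by
\begin{align}\label{eqn:gamma}
\gamma = \max\{\alpha\nu,\ \alpha\lambda-2\}, \qquad \gbar = \min\{1,\gamma\}, \qquad T_{0} = \min\{T,\ 1+\lfloor 1/\gamma \rfloor\},
\end{align}
with $T_{0}=T$ when $\gamma=0$. Under A2, the maps $F$ and $F_{B}$ are $(1+\gamma)$-Lipschitz. Note that $\gamma=0$ exactly when $\nu=0$ and $\alpha \leq 2/\lambda$.

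\begin{thm}[Accuracy at every step]\label{thm:upper}
Under A1--A3, run Algorithm \ref{algo:tgd} with parameters (\ref{eqn:params}) and (\ref{eqn:gamma}). With probability at least $1-\delta$,
\begin{align*}
\max_{0 \leq t < T}\|\ghat_{t} - g(\what_{t})\| \leq \frac{87K\sigma}{\sqrt{m}}.
\end{align*}
In particular, for $T \geq 2$ and $\eps \leq \sigma$, an $\eps$-accurate run is obtained with this probability from
\begin{align*}
n \leq C\,\frac{\sigma^{2}}{\eps^{2}}\,(1+\gbar T)\,\log^{3}(T)\,\log(T/\delta)
\end{align*}
observations.
\end{thm}

\begin{rmk}[Interpretation of the bound]
When $\gamma=0$ and $\sigma^{2}=dV$, the squared error is of order $dV\log^{3}(T)\log(T/\delta)/n$. This is the error at a fixed point, up to logarithms, and the second factor of $d$ produced by covering is gone. In Example \ref{ex:fail}, plain reuse loses constant accuracy after $O(n^{3/2})$ steps, whereas Algorithm \ref{algo:tgd} retains it for $\exp(\Omega(n^{1/4}))$ steps.
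\end{rmk}

\paragraph{Under convex risk}

We record what an accurate run provides. Let $w^{\ast}_{t}$ denote the iterates of (\ref{eqn:update}) with exact gradients, and let $R^{\ast} = \inf_{\WW}R$.

\begin{cor}[Consequences of accuracy]\label{cor:convex}
Suppose $R$ has curvature in $[0,\lambda]$, that $R^{\ast} > -\infty$, and that $\alpha \leq 1/\lambda$. Every $\eps$-accurate run has the following properties.
\begin{enumerate}
\item[(i)] For all $t \leq T$, we have $\|\what_{t}-w^{\ast}_{t}\| \leq \alpha\eps t$.
\item[(ii)] Each step of length at least $4\alpha\eps$ lowers the true risk by at least $4\alpha\eps^{2}$.
\item[(iii)] If $T > (R(\what_{0})-R^{\ast})/(4\alpha\eps^{2})$, then some step is shorter than $4\alpha\eps$. Holding the sequence $y_{t+1} = \what_{t}-\alpha\ghat_{t}$ constant after that step gives a run which is $5\eps$-accurate forever.
\item[(iv)] If $R$ is $\kappa$-strongly convex and $g(w^{\ast})=0$ at some $w^{\ast} \in \WW$, then for all $t \leq T$,
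\begin{align*}
R(\what_{t})-R^{\ast} \leq \lambda(1-\alpha\kappa)^{2t}\|\what_{0}-w^{\ast}\|^{2} + \lambda\eps^{2}/\kappa^{2}.
\end{align*}
\end{enumerate}
\end{cor}

\noindent Smoothness can be dropped if approximate subgradients are acceptable.

\begin{cor}[Non-smooth losses]\label{cor:nonsmooth}
Assume A1, and let the losses be convex on $\RR^{d}$, with subgradients satisfying $\exx\|l'(w;z)\|^{2} \leq G^{2}$ on $\WW$. For any $\alpha>0$, run Algorithm \ref{algo:tgd} with $T_{0}=T$ on the Moreau envelopes $l_{\alpha}(w;z) = \min_{u}\{l(u;z)+\|u-w\|^{2}/(2\alpha)\}$. With probability at least $1-\delta$, for all $t<T$ and all $u \in \WW$,
\begin{align*}
R(u) \geq R(\what_{t}) + \langle \ghat_{t}, u-\what_{t} \rangle - \frac{87KG}{\sqrt{m}}\|u-\what_{t}\| - \frac{\alpha G^{2}}{2}.
\end{align*}
\end{cor}

\noindent In the setting of \cite{livni2022}, where $\WW$ is the unit ball, $G=1$, $\alpha = \eps$ and $T=O(\eps^{-2})$, this supplies an $O(\eps)$-subgradient of the risk at every step from $\eps^{-2}\,\mathrm{polylog}(1/\eps)$ observations. This is weaker than being near an exact subgradient, which is what that paper asks for, but it is all that the usual convergence proof needs.

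\paragraph{With curvature bounds on the risk only}

Condition A2 excludes some natural models, such as least squares with unbounded inputs. It can be replaced by a condition on $R$ alone, at an additive cost.

\begin{thm}[Arbitrary losses]\label{thm:risk}
Assume A1 and A3, and that $R$ has curvature in $[-\nu,\lambda]$. Then the conclusions of Theorem \ref{thm:upper} hold for the variant of Algorithm \ref{algo:tgd} given in appendix \ref{sec:computation}, which uses at most $2KkT$ additional observations.
\end{thm}

\noindent For a smooth convex risk and $\alpha \leq 2/\lambda$, the sample size is then $\sigma^{2}/\eps^{2} + T$ up to logarithms, in place of the product $T\sigma^{2}/\eps^{2}$.

\paragraph{Beyond the edge of stability}

We now show that the term $\gbar T$ cannot be avoided. A \emph{procedure} is any measurable, possibly randomized, map from the sample to $(\ghat_{0},\ldots,\ghat_{T-1})$. Given $T,\alpha,\nu,\lambda,\sigma$ and $\eps$, let $n^{\ast}$ be the least $n$ with the following property: for every $d$, $\WW$, $\what_{0}$ and loss satisfying A1--A2, some procedure using $n$ observations achieves (\ref{eqn:accurate}) with probability at least $3/4$ under every $\mu$ satisfying A3. The procedure may be tailored to the loss, and may inspect it anywhere.

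\begin{thm}[Sample complexity of accurate descent]\label{thm:main}
There are universal constants $c_{1},C_{1}>0$ such that for all $T \geq 2$, $\alpha>0$ and $0 < \eps \leq c_{1}\sigma$,
\begin{align*}
c_{1}\frac{\sigma^{2}}{\eps^{2}}\left(\log T + \frac{\gbar T}{\log(T\sigma/\eps)}\right) \ \leq\ n^{\ast}\ \leq\ C_{1}\frac{\sigma^{2}}{\eps^{2}}\,(1+\gbar T)\log^{4}T.
\end{align*}
\end{thm}

The lower bound has two parts. The first is a chain of $r$ mean estimation problems, each selected by the answers to the earlier ones, for which no data can be usefully reused. Write $y_{<j} = (y_{1},\ldots,y_{j-1})$ and $\HH_{<j} = \HH_{1} \times \cdots \times \HH_{j-1}$, with $\HH_{<1}=\{0\}$.

\begin{lem}[A hard chain of means]\label{lem:chain}
Let $r \geq 1$ be an integer, $0<\eps_{1} \leq 1/24$ and $0<\zeta \leq 1$, and put $P = r/(\eps_{1}\zeta)$. There exist Euclidean spaces $\HH_{1},\ldots,\HH_{r}$ of total dimension at most $P^{Cr}$, a data space $\mathcal{Z}$, maps $\Phi_{j}:\HH_{<j} \times \mathcal{Z} \to \HH_{j}$ of norm at most $\sqrt{2}$, and a number $\beta \geq P^{-C}$, with the following properties.
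\begin{enumerate}
\item[(i)] If $\|y-y'\| \leq \beta$, then $\|\Phi_{j}(y;z)-\Phi_{j}(y';z)\| \leq \zeta$ for all $z$.
\item[(ii)] For every randomized rule mapping $n < r/(36\eps_{1}^{2})$ observations to $(y_{1},\ldots,y_{r})$, there is a finitely supported $\mu$ under which the event
\begin{align}\label{eqn:chain}
\|y_{j} - \exx_{\mu}\Phi_{j}(y_{<j};z)\| \leq \eps_{1} \quad \text{for all } j \in [r]
\end{align}
has probability at most $1/4$.
\end{enumerate}
\end{lem}

As in tracing attacks \cite{dwork2015b}, an accurate answer must correlate with about $\eps_{1}^{-2}$ of the observations. We arrange that these observations say nothing about later problems. Since the learner sees every possible future query on its sample, the rule that retires observations uses no secret, and retired observations look just like the others.

The second part makes gradient descent solve this chain. Each answer is written into a block of coordinates and then magnified until a smooth loss can read its fine detail. Magnifying by a polynomial factor takes about $\gbar^{-1}\log(T\sigma/\eps)$ steps, and this determines the number of rounds.

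\begin{rmk}[On the hard instances]
The instances behind the term $\gbar T$ have bounded gradient noise, so heavy tails play no part in it. When $\nu=0$, their losses are strongly convex with condition number at most $3$. Their dimension is $\exp(O(\gbar T))$ and their gradients are large, so the theorem does not rule out better bounds when either of these is restricted.
\end{rmk}

\section{Concluding remarks}\label{sec:conclusion}

The cost of keeping every gradient accurate is set by how quickly the update map can separate nearby points. For smooth convex losses, over the whole range of step sizes for which gradient descent is stable, a single heavy-tailed sample supports the entire run at polylogarithmic cost. Beyond that range, fresh data must in the worst case be consumed at a rate proportional to the expansion. The threshold $2/\lambda$, familiar from optimization and from the training of neural networks \cite{cohen2021}, is thus also a statistical threshold.

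Several questions remain. When $\gamma=0$, our bounds leave the overhead between $\log T$ and $\log^{4}T$. We do not know whether the lower bound persists in polynomial dimension, or whether the additive term in Theorem \ref{thm:risk} is needed. Momentum methods are not covered. Finally, we have not optimized the constants, and we make no claim about empirical performance.

\appendix

\section{Technical appendix}\label{sec:appendix}

\subsection{Preliminaries}\label{sec:prelims}

We use the standard fact that a function has curvature in $[-b,b]$ if and only if it is differentiable with a $b$-Lipschitz gradient. If $f$ has curvature in $[-\nu,\lambda]$, then $\|\cdot\|^{2}/2 - \alpha f$ has curvature in $[1-\alpha\lambda,1+\alpha\nu]$, so $w \mapsto w-\alpha f'(w)$ is $(1+\gamma)$-Lipschitz. As $\pi$ is non-expansive, this gives the Lipschitz constants claimed for $F$ and $F_{B}$.

For an integer $M \geq 1$, let $o$ be uniform on $\GG = \{0,1/M,\ldots,(M-1)/M\}$. For real $s,s'$,
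\begin{align}\label{eqn:shift}
\prr\{\lfloor s+o \rfloor \neq \lfloor s'+o \rfloor\} \leq |s-s'| + 1/M,
\end{align}
because when $|s-s'|<1$ the offending shifts form an arc of that length in $\RR/\mathbb{Z}$.

Fix a smooth $\chi:\RR \to [0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. On any Euclidean space and for $\rho>0$, define
\begin{align*}
S_{\rho}(u) = \chi\big(\|u\|/(4\rho)\big)\,u, \qquad Q_{\rho}(u) = \|S_{\rho}(u)\|^{2}/2.
\end{align*}
Then $S_{\rho}(u)=u$ for $\|u\| \leq \rho$, and $\|S_{\rho}\| \leq 2\rho$ everywhere. By direct differentiation there is a constant $C_{0} \geq 1$, independent of $\rho$ and of the dimension, such that the first two derivatives of $S_{\rho}$ have operator norms at most $C_{0}$ and $C_{0}/\rho$, and $Q_{\rho}$ has curvature in $[-C_{0},C_{0}]$.

Our last tool is a form of Ilmanen's insertion lemma (see \cite{bernard2010}). We prove it below in order to track the constants.

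\begin{lem}[Smoothing]\label{lem:smooth}
Let $f(x,u)$ be a bounded function on a product of Euclidean spaces, and let $\eta,\delta_{0}>0$. Suppose each $f(x,\cdot)$ has curvature in $[-\eta,\eta]$, and that $|f(x,u)-f(x',u)| \leq \delta_{0} + \eta\|x-x'\|^{2}/2$ for all $x,x',u$. Then there is a function $\widetilde{f}$ with curvature in $[-\eta,\eta]$ such that, everywhere,
\begin{align*}
|\widetilde{f}-f| \leq \delta_{0}, \qquad \|\widetilde{f}' - (0,\nabla_{u}f)\| \leq \sqrt{8\delta_{0}\eta}.
\end{align*}
\end{lem}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:tether}]
The path $p = J_{\theta}c$ satisfies $p = (1-\theta)\FF p + \theta c$, so
\begin{align*}
p-q = (1-\theta)(\FF p-\FF q) + (1-\theta)(\FF q-q) + \theta(c-q).
\end{align*}
Since $\FF$ is non-expansive, this gives $\theta\|p-q\|_{\ast} \leq (1-\theta)\dfc(q) + \theta\|c-q\|_{\ast}$. Also $p-\FF p = \theta(c-\FF p)$, and therefore
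\begin{align*}
\dfc(p) \leq \theta\|c-q\|_{\ast} + \theta\dfc(q) + \theta\|p-q\|_{\ast} \leq \dfc(q) + 2\theta\|c-q\|_{\ast}. \tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:locate}]
Put $\Lambda = \sum_{i=1}^{T_{0}}(1-\theta)^{i} \leq \min\{T_{0},1/\theta\}$. As in \cite{amir2022}, we compare the two update maps along the non-random path only. For one block $B$ and its path $x$,
\begin{align*}
\|x_{t}-p_{t}\| \leq (1-\theta)\big(L\|x_{t-1}-p_{t-1}\| + \|F_{B}(p_{t-1})-F(p_{t-1})\|\big).
\end{align*}
The last norm has second moment at most $\alpha^{2}\sigma^{2}/m$, because $p$ does not depend on $B$. Unrolling the recursion and using Minkowski's inequality,
\begin{align}\label{eqn:second_moment}
\big(\exx\|x_{t}-p_{t}\|^{2}\big)^{1/2} \leq L^{t-1}\Lambda\,\alpha\sigma/\sqrt{m}.
\end{align}
Let $\rho$ be four times the right-hand side, and call block $b$ good if $\|x^{b}_{t}-p_{t}\| \leq \rho$. The blocks are independent, and each is bad with probability at most $1/16$. By Hoeffding's inequality, more than $k/4$ are bad with probability at most $\exp(-2k(3/16)^{2}) \leq e^{-k/15}$.

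Suppose at most $k/4$ are bad. We finish with a known argument for the coordinate-wise median (see \cite{allouah2023}). In each coordinate, at least $k/2$ of the $x^{b}_{t}$ are at least as far from $p_{t}$ as the median is, and at least $k/4$ of these are good. Summing squares over the coordinates,
\begin{align*}
\frac{k}{4}\big\|\med\{x^{1}_{t},\ldots,x^{k}_{t}\}-p_{t}\big\|^{2} \leq \sum_{b \text{ good}}\|x^{b}_{t}-p_{t}\|^{2} \leq k\rho^{2}.
\end{align*}
Hence the median lies within $2\rho$ of $p_{t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $L=1+\gamma$ and consider one epoch; a shorter final epoch is handled by truncating the paths. Let $c^{j}$ be the path of medians at level $j$. Let $p^{0}$ be the ideal path from the starting point of the epoch, and let $p^{j} = J_{\theta_{j}}c^{j-1}$ for $1 \leq j \leq K$.

The starting point and the entire path $c^{j-1}$ are determined by the blocks of earlier epochs and lower levels. They are thus independent of the blocks of level $j$, and Lemma \ref{lem:locate} applies conditionally. There are $KT$ pairs of a level and a step in the whole run, and $KTe^{-k/15} \leq \delta$. So with probability at least $1-\delta$, in every epoch,
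\begin{align*}
\|c^{j}-p^{j}\|_{\ast} \leq 8 \cdot 2^{K-j}\alpha\sigma/\sqrt{m}, \qquad 0 \leq j < K,
\end{align*}
where for $j=0$ we used $T_{0} \leq 2^{K}$. On this event, Lemma \ref{lem:tether} with $q=p^{j}$ gives
\begin{align*}
\dfc(p^{j+1}) \leq \dfc(p^{j}) + 2\theta_{j+1}\|c^{j}-p^{j}\|_{\ast} \leq \dfc(p^{j}) + 32\alpha\sigma/\sqrt{m}.
\end{align*}
We have $\dfc(p^{0})=0$. Since $\theta_{K}=1$, the path $p^{K}$ equals $c^{K-1}$, which is the output path. Its defect is therefore at most $32K\alpha\sigma/\sqrt{m}$. As $L^{T_{0}-1} \leq e$ and $32e \leq 87$, the first claim follows from (\ref{eqn:residual}). For the second, take $m = \lceil (87K\sigma/\eps)^{2} \rceil$ and note that $\lceil T/T_{0} \rceil \leq 1+\gbar T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
The map $w \mapsto \pi(w-\alpha g(w))$ is non-expansive, and each step of the run departs from it by at most $\alpha\eps$. This gives (i). In case (iv) the map is $(1-\alpha\kappa)$-Lipschitz and fixes $w^{\ast}$, so
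\begin{align*}
\|\what_{t}-w^{\ast}\| \leq (1-\alpha\kappa)^{t}\|\what_{0}-w^{\ast}\| + \eps/\kappa,
\end{align*}
and the claim follows from $R(w)-R^{\ast} \leq \lambda\|w-w^{\ast}\|^{2}/2$.

For (ii), let $\Delta = \what_{t+1}-\what_{t}$. The projection inequality gives $\langle \ghat_{t},\Delta \rangle \leq -\|\Delta\|^{2}/\alpha$. By smoothness, $R(\what_{t+1})-R(\what_{t}) \leq \eps\|\Delta\| - \|\Delta\|^{2}/(2\alpha)$, which is at most $-4\alpha\eps^{2}$ when $\|\Delta\| \geq 4\alpha\eps$. This also shows that a short step occurs in (iii). For that step,
\begin{align*}
\|y_{t+1}-F(y_{t+1})\| \leq \|y_{t+1}-F(\what_{t})\| + \|F(\what_{t})-F(\what_{t+1})\| \leq 5\alpha\eps,
\end{align*}
and we conclude by (\ref{eqn:residual}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonsmooth}]
By standard properties of the Moreau envelope, $l_{\alpha}$ has curvature in $[0,1/\alpha]$, and pointwise $\|l_{\alpha}'\| \leq \|l'\|$ and $l - \alpha\|l'\|^{2}/2 \leq l_{\alpha} \leq l$. So Theorem \ref{thm:upper} applies to $R_{\alpha} = \exx\, l_{\alpha}$, with $\gamma=0$ and $\sigma=G$. For $u,w \in \WW$,
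\begin{align*}
R(u) \geq R_{\alpha}(u) \geq R_{\alpha}(w) + \langle R_{\alpha}'(w),u-w \rangle \geq R(w) - \alpha G^{2}/2 + \langle R_{\alpha}'(w),u-w \rangle.
\end{align*}
Take $w=\what_{t}$ and use the bound on $\|\ghat_{t}-R_{\alpha}'(\what_{t})\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The map $F$ is still $L$-Lipschitz with $L=1+\gamma$. The Lipschitz property of $F_{B}$ was used only to obtain (\ref{eqn:second_moment}), so it suffices to prove that inequality for the point $x_{t} = \widetilde{x}_{t}$ defined by (\ref{eqn:variant}) below. The batch $B(s)$ is independent of $\widetilde{x}_{s-1}$, so $F_{B(s)}(\widetilde{x}_{s-1})$ has conditional mean $F(\widetilde{x}_{s-1})$. Hence
\begin{align*}
\exx\|\widetilde{x}_{s}-p_{s}\|^{2} \leq (1-\theta)^{2}\left(L^{2}\,\exx\|\widetilde{x}_{s-1}-p_{s-1}\|^{2} + \frac{\alpha^{2}\sigma^{2}}{|B(s)|}\right).
\end{align*}
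Unrolling, and using $|B(s)| \geq m(1-\theta)^{t-s+1}/\Lambda$,
\begin{align*}
\exx\|x_{t}-p_{t}\|^{2} \leq L^{2(t-1)}\alpha^{2}\sigma^{2}\sum_{s=1}^{t}\frac{(1-\theta)^{2(t-s+1)}}{|B(s)|} \leq L^{2(t-1)}\frac{\Lambda^{2}\alpha^{2}\sigma^{2}}{m}.
\end{align*}
Different values of $t$ are handled by a union bound, so they may share a block. The number of additional observations is $\lceil T/T_{0} \rceil KkT_{0} \leq 2KkT$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
\emph{Step 1: parameters.} Put $\bar{n} = \lceil r/\eps_{1}^{2} \rceil$, so that $n \leq \bar{n}$. Choose an integer $N \geq \bar{n}$, then an integer $M$, then $\beta>0$, so that with $D=2N+1$ and $b=\eps_{1}/\sqrt{D}$,
\begin{align}\label{eqn:choices}
\frac{1}{\sqrt{N}} + 2\sqrt{r\Big(\frac{16\bar{n}}{\sqrt{N}}+\frac{1}{M}\Big)} \leq \eps_{1}, \qquad
\sqrt{\frac{\bar{n}+1}{D-\bar{n}}} \leq \frac{1}{32}, \qquad
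\frac{\sqrt{rD}\,\beta}{b}+\frac{rD}{M} \leq \frac{\zeta^{2}}{8}.
\end{align}
This can be done with $N$, $M$ and $1/\beta$ all at most $P^{C}$.

For $x \in \RR^{D}$ and $s \in \GG$, let $[x]_{s}$ be obtained by projecting $x$ onto the unit ball, and then replacing each coordinate $q$ by $b\lfloor q/b+s \rfloor$. The rounding moves the point by at most $\eps_{1}$. So $[x]_{s}$ lies in the finite set $\mathcal{A}$ of points of $b\mathbb{Z}^{D}$ with norm at most $2$.

\medskip
\emph{Step 2: the maps $\Phi_{j}$.} Consider the tree whose nodes are the sequences of at most $r$ pairs $(a,o) \in \mathcal{A} \times \GG$. A data point is a table $z=(z_{v})$, assigning to each node $v$ a vector in $\RR^{D}$ of norm at most $\sqrt{2}$.

Let $\omega_{j}=(s_{j},o_{j})$, for $j \in [r]$, be independent and uniform on $\GG^{2}$. Let $\HH_{j}$ be the space of $\RR^{D}$-valued functions of $\omega_{<j}$, with $\|y_{j}\|^{2} = \exx_{\omega}\|y_{j}(\omega_{<j})\|^{2}$. Its dimension is $DM^{2(j-1)}$. A sequence $y=(y_{1},\ldots,y_{r})$ and an outcome $\omega$ determine a walk down the tree:
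\begin{align*}
v_{1} = \text{root}, \qquad a_{j} = [y_{j}(\omega_{<j})]_{s_{j}}, \qquad v_{j+1} = (v_{j},a_{j},o_{j}).
\end{align*}
The node $v_{j}$ depends only on $y_{<j}$ and $\omega_{<j}$. Define $\Phi_{j}(y_{<j};z)$ to be the function $\omega_{<j} \mapsto z_{v_{j}}$.

For two inputs $y,y' \in \HH_{<j}$, applying (\ref{eqn:shift}) to each coordinate of each $a_{i}$ gives
\begin{align*}
\prr_{\omega}\{v_{j} \neq v_{j}'\} \leq \sum_{i<j}\left(\frac{\sqrt{D}\,\|y_{i}-y_{i}'\|}{b}+\frac{D}{M}\right) \leq \frac{\sqrt{rD}\,\|y-y'\|}{b}+\frac{rD}{M}.
\end{align*}
Since $\|z_{v}-z_{v'}\|^{2} \leq 8$, property (i) follows from the third condition in (\ref{eqn:choices}).

\medskip
\emph{Step 3: a random distribution.} Independently at each node $v$, draw a uniformly random orthonormal basis $\xi_{v,1},\ldots,\xi_{v,N},\phi_{v,0},\ldots,\phi_{v,N}$ of $\RR^{D}$. We attach to $v$ a partition of $[N]$, and a \emph{core} $\CC_{v}$ which is either a class of the partition or empty. At the root there is a single class, and it is the core. Given these objects at $v$, let $\iota_{v}(i)$ be the least element in the class of $i$, and set
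\begin{align*}
x_{v}(i) = \phi_{v,\iota_{v}(i)} + \xi_{v,i}, \qquad \phi_{v}^{\ast} = \phi_{v,\min\CC_{v}},
\end{align*}
with $\min\emptyset=0$. Write $\bin_{o}(q) = \lfloor 8\bar{n}q+o \rfloor$. At the child $v'=(v,a,o)$, split every class according to the value of $\bin_{o}\langle a,x_{v}(i) \rangle$, and put
\begin{align*}
\CC_{v'} = \{i \in \CC_{v} : \bin_{o}\langle a,x_{v}(i) \rangle = \bin_{o}\langle a,\phi_{v}^{\ast} \rangle\}.
\end{align*}
Let $\mu$ be uniform on the $N$ tables $(x_{v}(i))_{v}$, $i \in [N]$. It suffices to show that (\ref{eqn:chain}) has probability at most $1/4$ on average over $\mu$. We condition throughout on the internal randomness of the rule and on the sampled indices, and write $I \subseteq [N]$ for the set of these indices. The output $y$ is then a function of $X=(X_{v})_{v}$, where $X_{v}=(x_{v}(i))_{i \in I}$.

\medskip
\emph{Step 4: the core retains almost all of the population.} Fix the bases and $y$. For $i \in \CC_{v}$ we have $x_{v}(i)-\phi_{v}^{\ast} = \xi_{v,i}$. The shift $o_{j}$ is independent of $(v_{j},a_{j})$. So by (\ref{eqn:shift}) and $\|a_{j}\| \leq 2$,
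\begin{align*}
\exx_{\omega}|\CC_{v_{j}} \setminus \CC_{v_{j+1}}| \leq \exx_{\omega}\sum_{i=1}^{N}\Big(8\bar{n}\,|\langle a_{j},\xi_{v_{j},i} \rangle| + \frac{1}{M}\Big) \leq 16\bar{n}\sqrt{N} + \frac{N}{M}.
\end{align*}
Thus $q_{j} = 1-|\CC_{v_{j}}|/N$ satisfies $\exx_{\omega}q_{j}^{2} \leq \exx_{\omega}q_{j} \leq r(16\bar{n}/\sqrt{N}+1/M)$. The mean $N^{-1}\sum_{i}x_{v_{j}}(i)$ lies within $N^{-1/2}+2q_{j}$ of $\phi^{\ast}_{v_{j}}$. By the first condition in (\ref{eqn:choices}), $\exx_{\mu}\Phi_{j}(y_{<j};z)$ is therefore within $\eps_{1}$ of $\phi^{\ast}_{v_{j}}$ in $\HH_{j}$. Projection onto the unit ball does not increase the distance to $\phi^{\ast}_{v_{j}}$, and rounding costs at most $\eps_{1}$. Hence, writing $e_{j} = \|a_{j}-\phi^{\ast}_{v_{j}}\|$, the event (\ref{eqn:chain}) implies
\begin{align}\label{eqn:close}
(\exx_{\omega}e_{j}^{2})^{1/2} \leq 3\eps_{1} \leq 1/8 \quad \text{for all } j \in [r].
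\end{align}

\medskip
\emph{Step 5: a direction which the sample does not reveal.} Put $I_{v} = I \cap \CC_{v}$ and
\begin{align*}
\psi_{v} = \phi_{v}^{\ast} - \sum_{i \in I_{v}}\xi_{v,i}.
\end{align*}
Then $\|\psi_{v}\|^{2} \leq \bar{n}+1$, and $\psi_{v}$ is orthogonal to $x_{v}(i)$ for every $i \in I$. Indeed, the inner product is $1-1$ if $i \in I_{v}$, and otherwise the two vectors involve different basis elements. We claim that given all of $X$, the law of $\psi_{v}$ is invariant under the orthogonal maps that fix the vectors of $X_{v}$.

To see this, order the nodes with ancestors first. Given the bases at the nodes before $v$, the partition and core at $v$ are fixed, and the joint law of $(X_{v},\psi_{v})$ is invariant under all orthogonal maps. This proves the claim with $(X_{u})_{u \leq v}$ in place of $X$. Next, at any node $u$, the law of $X_{u}$ given the earlier bases is the unique invariant law with Gram matrix
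\begin{align*}
\langle x_{u}(i),x_{u}(i') \rangle = \mathbf{1}\{i=i'\} + \mathbf{1}\{i \text{ and } i' \text{ share a class at } u\}, \qquad i,i' \in I.
\end{align*}
By the splitting rule, this matrix is a function of the $X_{u'}$ at the ancestors $u'$ of $u$. It follows that $(X_{u})_{u>v}$ is conditionally independent of the bases at nodes up to $v$, given $(X_{u})_{u \leq v}$. This proves the claim.

For fixed $\omega$, the pair $(v_{j},a_{j})$ is a function of $X$. The orthogonal complement of $X_{v}$ has dimension at least $D-\bar{n}$, so the claim gives $\exx\langle a_{j},\psi_{v_{j}} \rangle^{2} \leq 4(\bar{n}+1)/(D-\bar{n})$. Define
\begin{align*}
Z = \sum_{j=1}^{r}\exx_{\omega}|\langle a_{j},\psi_{v_{j}} \rangle|.
\end{align*}
The second condition in (\ref{eqn:choices}) gives $\exx Z \leq r/16$, and so $\prr\{Z>r/4\} \leq 1/4$.

\medskip
\emph{Step 6: accurate answers remove observations from the core.} Let $k_{j} = |I_{v_{j}} \setminus I_{v_{j+1}}|$, so that $\sum_{j}k_{j} \leq n$ for every $\omega$. By the definition of $\psi_{v_{j}}$,
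\begin{align*}
1-e_{j} \leq \langle a_{j},\phi^{\ast}_{v_{j}} \rangle = \langle a_{j},\psi_{v_{j}} \rangle + \sum_{i \in I_{v_{j}}}\langle a_{j},\xi_{v_{j},i} \rangle.
\end{align*}
An index that stays in the core has $|\langle a_{j},\xi_{v_{j},i} \rangle| < 1/(8\bar{n})$, so such indices contribute at most $1/8$ to the sum. The other $k_{j}$ indices contribute at most $e_{j}\sqrt{k_{j}}$, because the $\xi_{v_{j},i}$ are orthonormal and orthogonal to $\phi^{\ast}_{v_{j}}$. Now average over $\omega$ and sum over $j$. On the event (\ref{eqn:chain}), inequality (\ref{eqn:close}) and Cauchy--Schwarz yield
\begin{align*}
r \leq \frac{r}{8} + Z + \frac{r}{8} + 3\eps_{1}\sqrt{rn}.
\end{align*}
Since $n<r/(36\eps_{1}^{2})$, the last term is less than $r/2$. So (\ref{eqn:chain}) forces $Z>r/4$, which has probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Write $p=(x,u)$ and $q(p)=\eta\|p\|^{2}/2$, and define
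\begin{align*}
f^{+}(p) = \inf_{x'}\Big\{f(x',u)+\frac{\eta}{2}\|x-x'\|^{2}\Big\} + \delta_{0}, \qquad
f^{-}(p) = \sup_{x'}\Big\{f(x',u)-\frac{\eta}{2}\|x-x'\|^{2}\Big\} - \delta_{0}.
\end{align*}
The hypotheses give $f-\delta_{0} \leq f^{-} \leq f \leq f^{+} \leq f+\delta_{0}$. Moreover $f^{+}-q$ is an infimum of concave functions, and $f^{-}+q$ is a supremum of convex ones. Let $\Gamma$ be the convex envelope of $\Psi = f^{+}+q$, and put $\widetilde{f}=\Gamma-q$. Since $f^{-}+q$ is a convex minorant of $\Psi$, we have $f^{-} \leq \widetilde{f} \leq f^{+}$.

Concavity of $\Psi-2q$ gives $\Psi(p+\Delta)+\Psi(p-\Delta) \leq 2\Psi(p)+2\eta\|\Delta\|^{2}$. So for any convex combination $p=\sum_{i}t_{i}p_{i}$,
\begin{align*}
\Gamma(p+\Delta)+\Gamma(p-\Delta) \leq \sum_{i}t_{i}\big(\Psi(p_{i}+\Delta)+\Psi(p_{i}-\Delta)\big) \leq 2\sum_{i}t_{i}\Psi(p_{i})+2\eta\|\Delta\|^{2}.
\end{align*}
Taking the infimum over such combinations shows that the continuous function $\Gamma-2q$ is midpoint concave, hence concave. Thus $\widetilde{f}$ has curvature in $[-\eta,\eta]$.

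Finally, let $v=(0,\nabla_{u}f(p))$. Taking $x'=x$ in the definition of $f^{+}(p+\Delta)$, we get
\begin{align*}
f(p)-\delta_{0}+\langle \widetilde{f}'(p),\Delta \rangle-\frac{\eta}{2}\|\Delta\|^{2} \leq \widetilde{f}(p+\Delta) \leq f(p)+\delta_{0}+\langle v,\Delta \rangle+\frac{\eta}{2}\|\Delta\|^{2}.
\end{align*}
The choice $\Delta=(\widetilde{f}'(p)-v)/(2\eta)$ gives $\|\widetilde{f}'(p)-v\|^{2} \leq 8\delta_{0}\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Theorem \ref{thm:upper} with $\delta=1/4$. For the lower bound we take $\WW=\RR^{d}$. Rescaling the loss and the variable $w$ shows that $n^{\ast}$ depends only on $T$, $\alpha\nu$, $\alpha\lambda$ and $\eps/\sigma$. We may thus assume that $\alpha=1$, that $\sigma \geq 1$ is a universal constant large enough for the two constructions below, and (taking $c_{1}$ small) that $\eps \leq 1/144$. It suffices to prove the two terms of the lower bound separately.

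\medskip
\emph{Step 1: the term $\log T$.} Let $w=(s,u) \in \RR^{2}$, $\what_{0}=0$ and $z \in \{-1,1\}^{T}$. For a large number $W$, set
\begin{align*}
l(w;z) = -Ws + \frac{b}{2}\|w\|^{2} + \sum_{t=0}^{T-1}\chi(s/W-t)\,z_{t}\,S_{W}(u).
\end{align*}
The summands have disjoint supports, so the sum has gradient bounded by a universal constant, and Hessian bounded by $b=C/W$. For large $W$ the loss has curvature in $[0,2b] \subseteq [0,\lambda]$, and A3 holds.

When $|s-Wt| \leq W/4$ and $|u| \leq W$, the risk gradient is $(-W+bs,\ bu+\exx z_{t})$. An accurate step then changes $s$ by $W+O(T)$ and $u$ by $O(1)$. By induction, if $W$ is a sufficiently large multiple of $T^{2}$, the $t$th iterate of an accurate run satisfies these two inequalities for every $t<T$. The run therefore determines every $\exx z_{t}$ to within $\eps$.

Let the $z_{t}$ be independent with means $\pm 2\eps$, the signs being independent and uniform. The Kullback--Leibler divergence between the two laws of one $z_{t}$ is at most $9\eps^{2}$. By the Bretagnolle--Huber inequality \cite[Lem.~2.6]{tsybakov2009}, any test between two equally likely laws with divergence $\mathrm{KL}$ errs with probability at least $e^{-\mathrm{KL}}/4$. The posterior of the signs is a product measure, so all of them are recovered with probability at most $(1-e^{-9n\eps^{2}}/4)^{T}$. For this to reach $3/4$ we need $9n\eps^{2} \geq \log(T/1.2)$. Since $T \geq 2$, we get $n^{\ast} \geq \log(T)/(C\eps^{2})$.

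\medskip
\emph{Step 2: parameters for the term $\gbar T$.} Let $r = \lfloor \gbar T/(C_{2}\log(T/\eps)) \rfloor$, for a large universal constant $C_{2} \geq 2(1+C_{0})$. If $r=0$, the second term is dominated by Step 1. So assume $r \geq 1$, and put
\begin{align*}
\eta = \frac{\gbar}{2(1+C_{0})}, \qquad \rho = 2C_{0}T, \qquad \zeta = \frac{\eps^{2}}{16\rho}, \qquad \eps_{1}=6\eps.
\end{align*}
Then $1/T \leq \eta \leq 1/4$. Apply Lemma \ref{lem:chain}. As $r \leq T$, we may take $\beta=(T/\eps)^{-C}$, with $C$ not depending on $C_{2}$. Let $\tau$ be the least integer such that
\begin{align}\label{eqn:A}
A = (1+\eta)^{\tau} \geq \frac{6\rho}{\eps\beta}.
\end{align}
Then $\tau \leq C\log(T/\eps)/\gbar$, so $2\tau r \leq T$ if $C_{2}$ is large enough.

\medskip
\emph{Step 3: time-dependent potentials.} On $\HH_{<j} \times \HH_{j}$ define
\begin{align*}
f_{j}(x,u;z) = \langle S_{\rho}(u),\ \Phi_{j}(\eta x/A;z) \rangle.
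\end{align*}
We have $|f_{j}| \leq 3\rho$, and the Hessian in $u$ has norm at most $\sqrt{2}C_{0}/\rho \leq \eta$. If $\|x-x'\| \leq A\beta/\eta$, then replacing $x$ by $x'$ changes $f_{j}$ by at most $2\rho\zeta=\eps^{2}/8$. Otherwise the change is at most $6\rho \leq \eta\|x-x'\|^{2}/2$, by (\ref{eqn:A}). Lemma \ref{lem:smooth} with $\delta_{0}=\eps^{2}/8$ thus gives $\widetilde{f}_{j}(\cdot\,;z)$, with curvature in $[-\eta,\eta]$ and gradient within $\eps$ of $(0,\nabla_{u}f_{j})$. The smoothing is non-expansive in the supremum norm, so $\widetilde{f}_{j}$ is continuous in the table $z$.

Let $u=(u_{1},\ldots,u_{r})$ with $u_{j} \in \HH_{j}$. Divide the first $2\tau r$ steps into $r$ rounds of length $2\tau$. For a step $t$ in round $j$, set
\begin{align*}
h_{t}(u;z) =
\begin{cases}
\widetilde{f}_{j}(u_{<j},u_{j};z) - \eta\,Q_{\rho}(u_{j}) & \text{in the first $\tau$ steps (writing),}\\
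\eta\,Q_{2A\rho}(u_{j}) & \text{in the last $\tau$ steps (magnifying).}
\end{cases}
\end{align*}
After the last round, set $h_{t}=0$. Each $h_{t}$ has curvature in $[-\gbar/2,\gbar/2]$. Its value and gradient are bounded uniformly in $u$ and $z$, and changing $z$ changes its gradient by at most $3C_{0}+1$.

\medskip
\emph{Step 4: accurate steps solve the chain.} Suppose that $u(0)=0$ and
\begin{align}\label{eqn:ascent}
\|u(t+1)-u(t)-\exx_{\mu}h_{t}'(u(t);z)\| \leq \eps, \qquad 0 \leq t < T.
\end{align}
We show that $y=\eta\,u(T)/A$ satisfies (\ref{eqn:chain}). Fix $j$ and write $m_{j}=\exx_{\mu}\Phi_{j}(y_{<j};z)$.

In any step, the blocks other than that of the current round move by at most $2\eps$ in total. Hence $\|u_{j}\| \leq 2\eps T \leq \rho$ when round $j$ begins. For the same reason, throughout round $j$,
\begin{align*}
\|\eta\,u_{<j}(t)/A - y_{<j}\| \leq 2\eps T\eta/A \leq \beta,
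\end{align*}
so that $\exx_{\mu}\Phi_{j}(\eta\,u_{<j}(t)/A;z)$ is within $\zeta \leq \eps$ of $m_{j}$.

As long as $\|u_{j}\| \leq \rho$, a writing step therefore replaces $u_{j}$ by $(1-\eta)u_{j}+m_{j}$, up to an error of at most $3\eps$. Since $\|m_{j}\|+3\eps \leq 2 \leq \eta\rho$, the bound $\|u_{j}\| \leq \rho$ persists. Using $(1-\eta)^{\tau} \leq 1/A$, at the end of the writing phase we have
\begin{align*}
\|\eta\,u_{j}-m_{j}\| \leq (2\eps T\eta+\sqrt{2})/A + 3\eps \leq 4\eps.
\end{align*}
As long as $\|u_{j}\| \leq 2A\rho$, a magnifying step replaces $u_{j}$ by $(1+\eta)u_{j}$, up to an error of at most $\eps$. These errors accumulate to at most $A\eps/\eta$, so the norm indeed stays below $A(\rho+\eps/\eta) \leq 2A\rho$. At the end of the round, $\|\eta\,u_{j}/A-m_{j}\| \leq 5\eps$. The remaining steps change $\eta\,u_{j}/A$ by at most $2\eps T\eta/A \leq \eps$. Thus $\|y_{j}-m_{j}\| \leq 6\eps=\eps_{1}$.

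\medskip
\emph{Step 5: removing the dependence on time.} Add a clock coordinate $s \in \RR$. With $t_{0}=T+\lceil 4/\gbar \rceil$ and a large number $W \geq 4\eps T$, define
\begin{align*}
U(s,u;z) = -\frac{4W^{2}}{\gbar}\hub\Big(\frac{\gbar s}{4W}\Big) + \sum_{t=0}^{T-1}\chi\Big(\frac{|s|}{W}-t_{0}+t\Big)\,h_{t}\big(\operatorname{sign}(s)\,u;z\big).
\end{align*}
The summands have disjoint supports and vanish near $s=0$, and $U$ is even in $(s,u)$. Its gradient is Lipschitz, so its curvature can be read from the Hessian, which exists almost everywhere. The first term contributes at most $\gbar/4$ to the norm of the Hessian, the Hessian of $h_{t}$ at most $\gbar/2$, and the terms involving derivatives of $\chi$ tend to zero uniformly as $W \to \infty$. So for large $W$, the function $U$ has curvature in $[-\gbar,\gbar]$, and changing $z$ changes its gradient by at most $3C_{0}+2 \leq \sigma$.

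If $|s-W(t_{0}-t)| \leq W/4$ for some $0 \leq t<T$, then $U'(s,u;z)=(-W,\ h_{t}'(u;z))$. Consider any sequence with $p_{0}=(Wt_{0},0)$ and
\begin{align}\label{eqn:autonomous}
\|p_{t+1}-p_{t}-\exx_{\mu}U'(p_{t};z)\| \leq \eps, \qquad 0 \leq t < T.
\end{align}
By induction, its clock at time $t$ lies within $\eps t \leq W/4$ of $W(t_{0}-t)$, and its $u$-component satisfies (\ref{eqn:ascent}).

\medskip
\emph{Step 6: the loss.} Take $\what_{0}=p_{0}$, and recall that $\gamma=\max\{\nu,\lambda-2\}$.

If $\gamma=\nu$, set $l=-U$. This has curvature in $[-\gbar,\gbar] \subseteq [-\nu,\lambda]$, and an $\eps$-accurate run satisfies (\ref{eqn:autonomous}) with $p_{t}=\what_{t}$.

If $\gamma=\lambda-2$, set $l(w;z)=\|w\|^{2}+U(w;z)$. This has curvature in $[2-\gbar,2+\gbar] \subseteq [1,\lambda]$. The ideal update is $w \mapsto -(w+\exx_{\mu}U'(w;z))$, and $U'$ is odd. So an $\eps$-accurate run satisfies (\ref{eqn:autonomous}) with $p_{t}=(-1)^{t}\what_{t}$.

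In both cases A3 holds for every $\mu$, and a fixed linear function of $\what_{T}$ satisfies (\ref{eqn:chain}) whenever the run is accurate. By Lemma \ref{lem:chain},
\begin{align*}
n^{\ast} \geq \frac{r}{36\eps_{1}^{2}} \geq \frac{\gbar T}{C\eps^{2}\log(T/\eps)}.
\end{align*}
Undoing the normalization completes the proof.
\end{proof}

\subsection{Computational methods}\label{sec:computation}

One iteration of Algorithm \ref{algo:tgd} evaluates the loss gradient once for each observation of the current epoch, hence at most $n$ times. It also performs $Kk+1$ projections and takes $K$ coordinate-wise medians of $k$ vectors. Apart from the data, it stores $O(Kk)$ vectors in $\RR^{d}$.

The variant in Theorem \ref{thm:risk} uses blocks of size $m+T_{0}$, stores the median paths of the current epoch, and changes only the way a block computes its point. Consider step $t$ of an epoch with starting point $y$, at a level with tether $\theta \leq 1/2$ and anchor path $c$. Let $\Lambda=\sum_{i=1}^{T_{0}}(1-\theta)^{i}$. From the block, taken in a fixed order, form disjoint batches $B(1),\ldots,B(t)$ of sizes $|B(s)|=\lceil m(1-\theta)^{t-s+1}/\Lambda \rceil$. These sizes sum to at most $m+T_{0}$. Then compute
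\begin{align}\label{eqn:variant}
\widetilde{x}_{0}=y, \qquad \widetilde{x}_{s}=(1-\theta)F_{B(s)}(\widetilde{x}_{s-1})+\theta c_{s} \quad (1 \leq s \leq t),
\end{align}
and use $x_{t}=\widetilde{x}_{t}$ as the block's point at step $t$. The recursion is restarted for each $t$, on the same block, so each observation is still used at most once per iteration.

\end{document}
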